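\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\Psi}}
\newcommand{\dett}{\det\nolimits_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Conf}{Conf}

\begin{document}

\title[Multiplicative Functionals and Block Determinants]{A Short Proof
of the Decay of Correlations for Multiplicative Functionals of
Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Bufetov's bound on the covariance of two
regularized multiplicative functionals of the determinantal point
process induced by a locally trace-class orthogonal projection. The
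proof applies one elementary inequality for determinants of $2\times2$
block matrices twice. It only requires the two functions to be
square-integrable with respect to the intensity measure, and the
constant is explicit in terms of their norms. The boundedness,
nondegeneracy and smallness assumptions of the original theorem are not
needed.
\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

\subsection{Regularized multiplicative functionals}
Throughout the paper, $\mu$ is a $\sigma$-finite Borel measure on a
complete separable metric space $E$, and $\Pi$ is a locally trace-class
orthogonal projection in the complex space $L_2(E,\mu)$, with kernel
$\Pi(x,y)$. As usual, the diagonal values of the kernel are
$\Pi(x,x)=\int|\Pi(x,y)|^2\,d\mu(y)$. We put
\[
d\nu(x)=\Pi(x,x)\,d\mu(x),\qquad L_2(\Pi)=L_2(E,\nu).
\]
Denote by $\mathscr B$ the space of compactly supported bounded Borel
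functions $E\to\mathbb C$. It is dense in $L_2(\Pi)$. Identifying a
function with the operator of multiplication by it, we have, for
$f\in\mathscr B$,
\begin{equation}\label{norms}
\|f\Pi\|_{HS}=\|\Pi f\|_{HS}=\|f\|_{L_2(\Pi)},\qquad
\tr\Pi f\Pi=\int f\,d\nu ,
\end{equation}
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. The identity for
the norms holds for all Borel $f$.

For $f\in\mathscr B$ and a configuration $X\in\Conf(E)$, write
\[
\Psi_{1+f}(X)=\prod_{x\in X}(1+f(x)),\qquad
\tP_{1+f}=\Psi_{1+f}\exp\Bigl(-\int f\,d\nu\Bigr).
\]
The determinantal measure $\mathbb P_\Pi$ of Macchi, Soshnikov, and
Shirai and Takahashi \cite{Macchi,Soshnikov,ST} is the probability
measure on $\Conf(E)$ for which $\E\Psi_{1+f}=\det(1+\Pi f\Pi)$ for all
$f\in\mathscr B$. In terms of the Hilbert--Carleman determinant
$\dett(1+T)=e^{-\tr T}\det(1+T)$, whose properties are recalled in
Section~\ref{sec-det}, this reads
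\begin{equation}\label{mean}
\E\tP_{1+f}=\dett(1+\Pi f\Pi),\qquad f\in\mathscr B .
\end{equation}

Regularized multiplicative functionals were developed by Bufetov
\cite{Buf18}. In \cite{Buf26}, the functional $\tP_{1+f}$ is defined for
$f\in L_2(\Pi)$ by continuous extension with values in $L_1$. We prove
the following version of this extension in Section~\ref{sec-ext}; it
gives the same random variables.

\begin{proposition}\label{prop-ext}
There is a unique continuous map
\[
L_2(\Pi)\to L_2(\Conf(E),\mathbb P_\Pi)
\]
that agrees on $\mathscr B$ with $f\mapsto\tP_{1+f}$.
\end{proposition}

\subsection{The covariance bound}
Following \cite{Buf26}, we use the notation
\[
\langle f,h\rangle_{H^{(2)}(\Pi)}
=\iint f(x)\overline{h(y)}\,|\Pi(x,y)|^2\,d\mu(x)\,d\mu(y).
\]
Both marginals of the measure $|\Pi(x,y)|^2d\mu(x)d\mu(y)$ are equal to
$\nu$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
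|\langle f,h\rangle_{H^{(2)}(\Pi)}|\le\|f\|_{L_2(\Pi)}\|h\|_{L_2(\Pi)} .
\end{equation}
We write $\Cov(\xi,\eta)=\E(\xi\eta)-\E\xi\,\E\eta$, without complex
conjugation.

\begin{theorem}\label{thm}
Let $\Pi$ be a locally trace-class orthogonal projection, and let
$f,h\in L_2(\Pi)$ have norms at most $r$. Then
\[
\bigl|\Cov(\tP_{1+f},\tP_{1+h})\bigr|\le e^{1+3r^2}
\Bigl(\langle|f|,|h|\rangle_{L_2(\Pi)}
+\langle|f|,|h|\rangle_{H^{(2)}(\Pi)}\Bigr).
\]
\end{theorem}

This inequality is due to Bufetov \cite[Theorem 1]{Buf26}, who states it
with a constant $A=A(r_1,r_2,r_3)$ under the assumptions
\[
\|g\|_{L_\infty}\le r_1,\quad \|g\Pi\|_{HS}\le r_2,\quad
|\dett(1+\Pi g\Pi)|\ge r_3\qquad(g=f,h),
\]
together with the requirement that $\|\Pi fh\Pi\|_{HS}$ and
$\|\Pi f\Pi h\Pi\|_{HS}$ do not exceed some $\delta=\delta(r_1,r_2,r_3)$.
By \eqref{norms}, Theorem~\ref{thm} contains that statement, with
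$A=\exp(1+3r_2^2)$ and with any $\delta$.

A related estimate was obtained by Poinas, Delyon and Lavancier
\cite[Theorem 2.5]{PDL} from negative association. It concerns bounded
functionals of the restrictions of the process to two disjoint bounded
subsets of $\mathbb R^d$. For the decay of correlations of the
sine-$\beta$ process, see Dumaz and Malvy \cite{DM}.

\subsection{Stationary processes}
Let $S\subset\mathbb R$ be a bounded Borel set of positive measure, and
consider the projection in $L_2(\mathbb R)$ with kernel
\[
\Pi^S(x,y)=k(x-y),\qquad k(x)=\frac1{2\pi}\int_S e^{i\lambda x}\,d\lambda .
\]
We denote by $g_t$ the shift of configurations by $t$.

\begin{corollary}\label{cor}
Let $\phi$ be a bounded, even, integrable function on $\mathbb R$ that
is nonincreasing on $[0,\infty)$ and satisfies $|k|^2\le\phi$. There is
a constant $A$, depending only on $\phi$, such that for all Borel
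functions $f,h$ with $|f|,|h|\le\phi$ we have, under
$\mathbb P_{\Pi^S}$,
\[
\bigl|\Cov(\Psi_{1+f}\circ g_t,\Psi_{1+h})\bigr|\le A\,\phi(t/3),
\qquad t\in\mathbb R .
\]
\end{corollary}

For the sine process, $S=[-\pi,\pi]$, one can take $\phi(t)=C/(1+t^2)$
with any $C\ge2$, and the decay is quadratic. More generally, one can
take a large multiple of $\sup_{|s|\ge|t|}|k(s)|^2$ whenever this
function is integrable. Thus Corollaries 1 and 2 of \cite{Buf26} hold
without their assumption on the determinants. Corollary~\ref{cor} is
proved in Section~\ref{sec-stat}.

\subsection{Outline of the proof of Theorem \ref{thm}}\label{sec-outline}
The argument of \cite{Buf26} divides the expectation of the product by
the product of the expectations. This brings in the inverses of
$1+\Pi f\Pi$ and $1+\Pi h\Pi$, and calls for bounds on these inverses,
two-sided bounds on a determinant, and a term-by-term estimate of a
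trace. We work with the difference instead, and no operator is inverted.

Let $H$ be a separable Hilbert space. For a Hilbert--Schmidt operator
\[
T=\begin{pmatrix}A&B\\ C&D\end{pmatrix}
\]
on $H\oplus H$, put
\[
\Delta(T)=\dett(1+T)-\dett(1+A)\,\dett(1+D).
\]
Our only estimate says that $\Delta(T)$ is of second order in the
off-diagonal blocks.

\begin{lemma}\label{lem-block}
For every such $T$,
\[
|\Delta(T)|\le\tfrac12\bigl(\|B\|_{HS}^2+\|C\|_{HS}^2\bigr)
\exp\bigl(1+\tfrac12\|T\|_{HS}^2\bigr).
\]
\end{lemma}

The covariance is a sum of two quantities of this form.

\begin{lemma}\label{lem-rep}
Let $f,h\in\mathscr B$, choose $u,v\in\mathscr B$ with $u^2=f$, $v^2=h$,
and set
\[
M=\begin{pmatrix}\Pi(f+h)\Pi&\Pi uv\\ -uv\Pi&0\end{pmatrix},\qquad
N=\begin{pmatrix}u\Pi u&u\Pi v\\ v\Pi u&v\Pi v\end{pmatrix}.
\]
Then $\Cov(\tP_{1+f},\tP_{1+h})=\Delta(M)+\Delta(N)$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec-lemmas}. Let us derive the
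theorem from them.

\begin{proof}[Proof of Theorem \ref{thm}]
First let $f,h\in\mathscr B$, and write
\[
\alpha=\langle|f|,|h|\rangle_{L_2(\Pi)},\qquad
\beta=\langle|f|,|h|\rangle_{H^{(2)}(\Pi)} .
\]
By \eqref{norms}, each off-diagonal block of $M$ has squared
Hilbert--Schmidt norm $\int|uv|^2d\nu=\alpha$, and
\[
\|M\|_{HS}^2\le\|f+h\|_{L_2(\Pi)}^2+2\alpha\le6r^2 .
\]
Integrating the squared moduli of the kernels, we see that each
off-diagonal block of $N$ has squared Hilbert--Schmidt norm $\beta$ and
that, by \eqref{cs},
\[
\|N\|_{HS}^2=\bigl\langle|f|+|h|,\,|f|+|h|\bigr\rangle_{H^{(2)}(\Pi)}
\le4r^2 .
\]
Lemmas \ref{lem-block} and \ref{lem-rep} now give
\[
\bigl|\Cov(\tP_{1+f},\tP_{1+h})\bigr|
\le e^{1+3r^2}\alpha+e^{1+2r^2}\beta .
\]
For general $f,h$, choose truncations $f_n,h_n\in\mathscr B$ with
$|f_n|\le|f|$, $|h_n|\le|h|$ that converge to $f,h$ in $L_2(\Pi)$.
Truncation does not increase $\alpha$, $\beta$ or the norms, and the
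covariances converge by Proposition~\ref{prop-ext}.
\end{proof}

The method behind Lemma~\ref{lem-block}, a growth bound followed by
Cauchy's estimate on a large circle, is the classical way, going back to
Seiler and Simon, of proving Lipschitz bounds for determinants; see
\cite[Chapters 5 and 9]{Simon}. Fenzl \cite{Fenzl} uses it for the decay
of correlation functions, and \cite[Proposition 6]{Buf26} uses Cauchy's
estimate to bound an inverse operator. Comparing a determinant with that
of its block-diagonal part is also a familiar idea: see Ipsen and Lee
\cite{IL} for matrices, and Basu, Busani and Ferrari \cite{BBF} for the
Airy$_1$ process. Both of these works invert the diagonal blocks. What
we add is the decomposition of Lemma~\ref{lem-rep} and the use of
Cauchy's estimate in the square of the off-diagonal parameter.

\section{Proofs of Lemmas \ref{lem-block} and \ref{lem-rep}}
\label{sec-lemmas}

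\subsection{Proof of Lemma \ref{lem-block}}
Both sides of the inequality are continuous in the Hilbert--Schmidt
norm, so we may assume that $H$ is finite-dimensional. Put
\[
a=\tfrac12\bigl(\|A\|_{HS}^2+\|D\|_{HS}^2\bigr),\quad
b=\tfrac12\bigl(\|B\|_{HS}^2+\|C\|_{HS}^2\bigr),\quad
T_z=\begin{pmatrix}A&zB\\ zC&D\end{pmatrix}.
\]
If $b=0$, then $\Delta(T)=0$, so assume $b>0$. The trace of $T_z$ does
not depend on $z$, and conjugation by $\operatorname{diag}(1,-1)$ takes
$T_z$ to $T_{-z}$. Hence $\dett(1+T_z)$ is an even polynomial in $z$,
say $p(z^2)$, and $\Delta(T)=p(1)-p(0)$. Since
$\frac12\|T_z\|_{HS}^2=a+b|z|^2$, Carleman's inequality \eqref{carleman}
gives
\[
|p(w)|\le e^{a+b|w|},\qquad w\in\mathbb C .
\]
For $x\in[0,1]$, Cauchy's estimate on the circle $|w-x|=1/b$ yields
\[
|p'(x)|\le b\,e^{a+b+1}=b\exp\bigl(1+\tfrac12\|T\|_{HS}^2\bigr).
\]
It remains to integrate over $[0,1]$. \qed

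\subsection{Proof of Lemma \ref{lem-rep}}
Since $(1+f)(1+h)=1+(f+h+fh)$, formula \eqref{mean} implies
\begin{equation}\label{product}
\E\bigl(\tP_{1+f}\tP_{1+h}\bigr)
=\exp\Bigl(\int fh\,d\nu\Bigr)\,
\dett\bigl(1+\Pi(f+h)\Pi+\Pi fh\Pi\bigr).
\end{equation}
The product of the upper and the lower off-diagonal blocks of $M$ is
$-\Pi fh\Pi$. By Schur's formula \eqref{schur}, the right-hand side of
\eqref{product} therefore equals $\dett(1+M)$, and so
\begin{equation}\label{deltaM}
\Delta(M)=\E\bigl(\tP_{1+f}\tP_{1+h}\bigr)-\dett\bigl(1+\Pi(f+h)\Pi\bigr).
\end{equation}
Next, consider the Hilbert--Schmidt operators
\[
U=\begin{pmatrix}u\Pi\\ v\Pi\end{pmatrix},\qquad
V=\begin{pmatrix}\Pi u&\Pi v\end{pmatrix}.
\]
We have $UV=N$ and $VU=\Pi(f+h)\Pi$, so
$\dett(1+N)=\dett(1+\Pi(f+h)\Pi)$ by Sylvester's identity
\eqref{sylvester}. The same identity gives
$\dett(1+u\Pi u)=\dett(1+\Pi f\Pi)=\E\tP_{1+f}$, and likewise for $v$
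and $h$. Thus
\begin{equation}\label{deltaN}
\Delta(N)=\dett\bigl(1+\Pi(f+h)\Pi\bigr)-\E\tP_{1+f}\,\E\tP_{1+h}.
\end{equation}
Adding \eqref{deltaM} and \eqref{deltaN} proves the lemma. \qed

\section{Extension by continuity and proof of Proposition \ref{prop-ext}}
\label{sec-ext}

For $g\in\mathscr B$, the identities \eqref{norms} and the factorization
$\Pi g\Pi=(\Pi\sqrt g)(\sqrt g\,\Pi)$ show that
\[
\|\Pi g\Pi\|_{HS}\le\|g\|_{L_2(\nu)},\qquad
\|\Pi g\Pi\|_{HS}\le\|g\|_{L_1(\nu)} .
\]
Let $f_n\in\mathscr B$ be a Cauchy sequence in $L_2(\nu)$. As
$n,m\to\infty$, the functions $f_n+\overline{f_m}$ converge in
$L_2(\nu)$, and the functions $f_n\overline{f_m}$ converge in
$L_1(\nu)$. By \eqref{product} and the continuity of $\dett$, the inner
products
\[
\E\bigl(\tP_{1+f_n}\overline{\tP_{1+f_m}}\bigr)
=\E\bigl(\tP_{1+f_n}\tP_{1+\overline{f_m}}\bigr)
\]
have a finite limit as $n,m\to\infty$. Expanding the square, we get
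$\E|\tP_{1+f_n}-\tP_{1+f_m}|^2\to0$. So the map $f\mapsto\tP_{1+f}$
takes Cauchy sequences in the dense subspace $\mathscr B$ to Cauchy
sequences in $L_2(\Conf(E),\mathbb P_\Pi)$, and it therefore has a
unique continuous extension. \qed

\medskip
This completes the proof of Theorem~\ref{thm}.

\section{Stationary processes and proof of Corollary \ref{cor}}
\label{sec-stat}

Here $d\nu=k(0)\,dx$ and $k(0)\le\phi(0)^{1/2}$. Put $f_t=f(\cdot+t)$,
so that $\Psi_{1+f}\circ g_t=\Psi_{1+f_t}$. The norms of $f_t$ and $h$
in $L_1(\nu)$ and in $L_2(\nu)$ are bounded in terms of $\phi$. Since
$\E\sum_{x\in X}|h(x)|=\int|h|\,d\nu<\infty$, the product $\Psi_{1+h}$
converges absolutely almost surely. Truncating $h$ to $[-n,n]$ and using
Proposition~\ref{prop-ext}, we find that
$\Psi_{1+h}=\exp(\int h\,d\nu)\,\tP_{1+h}$ almost surely. The same holds
for $f_t$. Theorem~\ref{thm} now gives
\[
\bigl|\Cov(\Psi_{1+f_t},\Psi_{1+h})\bigr|
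\le A'\bigl((\phi*\phi)(t)+(\phi*\phi*\phi)(t)\bigr),
\]
where $A'$ depends only on $\phi$. Among $n$ real numbers with sum $t$,
at least one has modulus at least $|t|/n$. Hence the $n$-fold
convolution of $\phi$ is at most $n\|\phi\|_{L_1}^{n-1}\phi(t/n)$ at the
point $t$. We apply this with $n=2,3$ and note that
$\phi(t/2)\le\phi(t/3)$. \qed

\section{Elementary properties of the Hilbert--Carleman determinant}
\label{sec-det}

The one fact about infinite determinants that we quote is that the
function $T\mapsto\dett(1+T)=e^{-\tr T}\det(1+T)$, defined on
trace-class operators, extends to a function on Hilbert--Schmidt
operators that is continuous in the Hilbert--Schmidt norm
\cite[Theorem 9.2]{Simon}. We have used the following three classical
relations, in which all the operators $T,U,V,A,B,C$ are
Hilbert--Schmidt:
\begin{gather}
|\dett(1+T)|\le\exp\bigl(\tfrac12\|T\|_{HS}^2\bigr),\label{carleman}\\
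\dett(1+UV)=\dett(1+VU),\label{sylvester}\\
\dett\begin{pmatrix}1+A&B\\ C&1\end{pmatrix}
=e^{-\tr BC}\,\dett(1+A-BC).\label{schur}
\end{gather}
By continuity, it is enough to check them for matrices. Applying the
inequality $\lambda\le e^{\lambda-1}$ to the eigenvalues of
$(1+T)^*(1+T)$, we obtain
\[
|\det(1+T)|^2\le\exp\bigl(2\operatorname{Re}\tr T+\|T\|_{HS}^2\bigr),
\]
which is Carleman's inequality \eqref{carleman} \cite{Carleman}.
Relation \eqref{sylvester} follows from $\det(1+UV)=\det(1+VU)$ and
$\tr UV=\tr VU$. Finally, block elimination shows that the ordinary
determinant of the matrix in \eqref{schur} is $\det(1+A-BC)$, so both
sides of \eqref{schur} are equal to $e^{-\tr A}\det(1+A-BC)$.

\end{document}
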